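# Sharp limit theorems for the tail index estimator based on geometric records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alcalde, Gouet, Lafuente, López and Sanz introduced an estimator of the index $\gamma$ of a tail $x^{-\gamma}L(x)$ based on geometric records. They proved strong consistency and asymptotic normality under a condition that forces $L$ to converge. We show that strong consistency holds for every Pareto-type distribution, continuous or not. So do a functional central limit theorem and a law of the iterated logarithm, with an explicit deterministic centering. We then give a necessary and sufficient condition for asymptotic normality centered at $\gamma$. If $L$ is eventually monotone, or if $xL'(x)/L(x)=o((\log x)^{-1/4})$, the condition reduces to $\log L(x)=o((\log x)^{1/2})$. Both rates are optimal: if either $o$ is replaced by $O$, no estimator computed from the same sample has the same limit law throughout the resulting class.

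**Keywords:** Tail index, Regular variation, Geometric records, Martingales, Asymptotic normality, Asymptotic efficiency

## 1 Introduction

Insurance losses, financial returns and other quantities that occasionally take very large values are commonly modeled by Pareto-type distributions. These have a survival function of the form
$$\overline F(x)=x^{-\gamma}L(x),\qquad x>0,\tag{1}$$
where $\gamma>0$ is the tail index and $L$ is slowly varying at infinity. Since $L$ is unknown, it matters how much must be assumed about it to justify inference on $\gamma$.

This question has been studied in depth for estimators built on order statistics. Haeusler and Teugels [11] gave conditions for the asymptotic normality of Hill's estimator [12]. Csörgő and Viharos [7] showed that certain least-squares estimators, unlike Hill's, can be centered so as to be asymptotically normal under (1) alone. Estimators built on record values were studied by Berred [3] and Qi [14]. The logarithm of the $n$-th record, suitably centered, is also asymptotically normal under (1) alone; see [13].

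Geometric records, due to Eliazar [8] (see also [10]), are the observations that exceed $\delta$ times the current maximum. For $\delta\in(0,1)$, Alcalde et al. [1] derived the Pareto maximum likelihood estimator $\hat\gamma_n$ from a discretized sample $\mathbf T_n$ of geometric records, where $n$ counts ordinary records. Their main result [1, Theorem 3.10] assumes that $F$ is continuous, that $L$ is differentiable and that, for some $\eta>0$,
$$\frac{xL'(x)}{L(x)}=o\left(\frac1{\log x\,(\log\log x)^{2+\eta}}\right).\tag{2}$$
It states that $\hat\gamma_n\to\gamma$ almost surely and that
$$\sqrt n(\hat\gamma_n-\gamma)\Rightarrow\sigma Z,\tag{3}$$
with $Z$ standard normal and $\sigma$ explicit. We know of no stronger result for this estimator.

Condition (2) implies that $L$ has a finite positive limit. It therefore excludes even the product of two independent standard Pareto variables, for which $L(x)=1+\gamma\log x$. The proof in [1] uses (2) to couple the sample with a Pareto sample so that only finitely many entries differ.

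In this paper we replace the coupling by a martingale decomposition. Martingale methods were applied to counts of $\delta$-records by Gouet, López and Sanz [9]. We obtain three results.

First, (1) alone implies strong consistency and asymptotic normality about an explicit deterministic sequence, with the same $\sigma$. This leads to a necessary and sufficient condition for (3) (Theorem 2.3).

Second, we make that condition explicit (Theorem 3.2). In particular, (3) holds whenever
$$\log L(x)=o\big((\log x)^{1/2}\big)\quad\text{and}\quad\frac{xL'(x)}{L(x)}=o\big((\log x)^{-1/4}\big).\tag{4}$$
For eventually monotone $L$, the first condition in (4) is by itself necessary and sufficient.

Third, neither $o$ in (4) can be replaced by $O$, whichever function of $\mathbf T_n$ is used as the estimator (Theorem 4.4). In particular, convergence of $L$ to a positive constant is not enough for (3).

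Section 2 treats arbitrary Pareto-type distributions, Section 3 gives the explicit conditions, and Section 4 proves their optimality. Section 5 concludes, and the Appendix contains the martingale limit theorems that we use.

### 1.1 Notation and preliminaries

Let $\{X_i\}$ be i.i.d. nonnegative random variables satisfying (1). Atoms are allowed. Fix $\delta\in(0,1)$, an integer $m\ge2$ and a threshold $A>0$, and put
$$a=\delta^{-1/m},\quad h=\log a,\quad\beta=e^{-\gamma h},\quad p=\delta^\gamma,\quad\mu=\frac\beta{1-\beta},\quad v=\frac\beta{(1-\beta)^2},\quad\sigma^2=\frac p{h^2v}.$$
The geometric law with masses $(1-\beta)\beta^k$, $k\ge0$, has mean $\mu$ and variance $v$. The number $\sigma=\sigma(\gamma)$ is the constant $\sigma_{\delta,m}$ of [1]. The letter $C$ denotes finite deterministic constants that may change from line to line.

Let $R_1<R_2<\cdots$ be the strict record values exceeding $A$, and let $R_0=A$. Note that $R_i\to\infty$ a.s. Let $S_i$ be the number of observations in $(\delta R_i,R_i]$ that occur after the record $R_i$ and before $R_{i+1}$. If $X$ is the $j$-th of them, set $V_i^j=\lceil\log_a(X/(\delta R_i))\rceil-1$. Set also $K_i=\lceil\log_a(R_i/R_{i-1})\rceil-1$.

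The sample $\mathbf T_n$ consists of $(K_i,S_i,V_i^1,\dots,V_i^{S_i})$, $1\le i\le n$. With
$$\Sigma_n=mn+\sum_{i=1}^n\sum_{j=1}^{S_i}V_i^j+\sum_{i=1}^nK_i,\qquad N_n=n+\sum_{i=1}^nS_i,$$
the estimator of [1] is
$$\hat\gamma_n=g(\Sigma_n/N_n),\qquad g(u)=h^{-1}\log(1+1/u).\tag{5}$$
We have $g(\mu)=\gamma$ and $g'(\mu)=-1/(hv)$.

Write $\ell(y)=\log L(e^y)$, a locally bounded function, and
$$\omega(y)=\sup\{|\ell(u+s)-\ell(u)|:\ u\ge y-mh,\ 0\le s\le h\}.$$
The uniform convergence theorem for slowly varying functions [6, Theorem 1.2.1] gives $\omega(y)\to0$ as $y\to\infty$. By the triangle inequality,
$$|\ell(y+s)-\ell(y)|\le\lceil|s|/h\rceil\,\omega(y),\qquad s\ge-mh.\tag{6}$$
Together with local boundedness, this yields the Potter-type bounds
$$\frac{\overline F(tx)}{\overline F(x)}\le Ct^{-\gamma/2}\quad(t\ge1,\ x\ge\delta A),\qquad\frac{\overline F(\delta x)}{\overline F(x)}\le C\quad(x\ge A).\tag{7}$$

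Let $\Lambda(dx)=F(dx)/\overline F(x-)$ be the hazard measure. We write $\Lambda(x)=\Lambda((A,x])$ and $x_n=\inf\{x:\Lambda(x)\ge n\}$.

We use two terms for the size of a random sequence $\{Y_n\}$.

- It is *moderate* if $n^{-1/2}\max_{k\le n}|Y_k|$ is bounded in probability and $Y_n=O(\sqrt{n\log\log n})$ a.s.
- It is *negligible* if $n^{-1/2}\max_{k\le n}|Y_k|\to0$ in probability and $Y_n=o(\sqrt{n\log\log n})$ a.s.

Both classes are closed under addition. The product of a moderate sequence and a sequence tending to $0$ a.s. is negligible, as one sees by splitting the maximum at a large fixed index.

## 2 Asymptotic properties of the estimator for arbitrary Pareto-type samples

The bias of $\hat\gamma_n$ is governed by the functions
$$b(x)=\frac1{hv}\sum_{k\ge1}\beta^k\,\frac{L(a^k\delta x)-L(\delta x)}{L(x)},\qquad B(x)=\frac1\gamma\int_{(A,x]}b\,d\Lambda.\tag{8}$$
They are finite-difference substitutes for $xL'(x)/L(x)$ and $\log L(x)$, and need no smoothness. By (1),
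$$\frac{hv}p\,b(x)=\frac{\overline F(\delta x)}{\overline F(x)}\sum_{k\ge1}\left(\frac{\overline F(a^k\delta x)}{\overline F(\delta x)}-\beta^k\right).\tag{9}$$
By (7) and dominated convergence, $b$ is bounded on $[A,\infty)$ and tends to $0$. The centering sequence $\gamma_n$ is defined by
$$D_n=\int_{(A,x_n]}\frac{L(\delta x)}{L(x)}\,\Lambda(dx),\qquad\mu_n=\mu+\frac{\gamma hv\,B(x_n)}{D_n},\qquad\gamma_n=g(\mu_n).\tag{10}$$
Here $\mu_n>0$, since $\mu_nD_n$ is the integral of $\sum_{k\ge1}\beta^kL(a^k\delta x)/L(x)$ over $(A,x_n]$.

We group the near-records of $R_i$ with the *next* record. Put $W_i^j=V_i^j$ for $j\le S_i$, put $W_i^{S_i+1}=m+K_{i+1}$, and let $U_i=\sum_{j=1}^{S_i+1}(W_i^j-\mu)$. Then
$$\Sigma_n-\mu N_n=\sum_{i=1}^nU_i+K_1-K_{n+1}.\tag{11}$$
For $i\ge0$, let $\mathcal F_i$ be generated by the observations up to and including the record $R_{i+1}$. The next two lemmas are proved in Section 2.1.

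**Lemma 2.1.** *Assume (1). Then:*

a) *There is a constant $q<1$ such that $\mathbb P(S_i+K_{i+1}\ge k\mid\mathcal F_{i-1})\le Cq^k$ for all $i,k\ge1$. Moreover, $\mathbb E(U_i^4\mid\mathcal F_{i-1})\le C$.*

b) *$p\,\mathbb E(S_i+1\mid\mathcal F_{i-1})=L(\delta R_i)/L(R_i)$ and $p\,\mathbb E(U_i\mid\mathcal F_{i-1})=hv\,b(R_i)$.*

c) *$\operatorname{Var}(U_i\mid\mathcal F_{i-1})\to v/p$ a.s.*

**Lemma 2.2.** *Assume (1). Then:*

a) *$\Lambda(x)\sim\gamma\log x$ and $n\le\Lambda(x_n)\le n+1$. In particular, $\log x_n\sim n/\gamma$.*

b) *For every bounded measurable $f$ on $(A,\infty)$, the sequence $\sum_{i=1}^nf(R_i)-\int_{(A,x_n]}f\,d\Lambda$ is moderate. It is negligible if $f(x)\to0$ as $x\to\infty$.*

c) *$\log R_n\sim n/\gamma$ a.s.*

Lemma 2.2 a) gives $D_n\sim n$ and $B(x_n)=o(n)$. Hence $\mu_n\to\mu$ and
$$\gamma_n-\gamma=-(1+o(1))\,\frac{\gamma B(x_n)}n.\tag{12}$$

We can now state the main theorem.

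**Theorem 2.3.** *Let $F$ be any Pareto-type distribution, and let $\delta\in(0,1)$, $m\ge2$ and $A>0$. Then:*

a) *$\hat\gamma_n\to\gamma$ a.s.*

b) *$\sqrt n(\hat\gamma_n-\gamma_n)\Rightarrow\sigma Z$. More generally, the process $n^{-1/2}\lfloor nt\rfloor(\hat\gamma_{\lfloor nt\rfloor}-\gamma_{\lfloor nt\rfloor})$, taken to be $0$ for $t<1/n$, converges in $D[0,\infty)$ to $\sigma$ times a standard Brownian motion.*

c) *For either choice of sign,*
$$\limsup_{n\to\infty}\ \pm\sqrt{\frac n{2\log\log n}}\,(\hat\gamma_n-\gamma_n)=\sigma\quad\text{a.s.}$$

d) *The sequence $\sqrt n(\hat\gamma_n-\gamma)$ converges in distribution if and only if $B(x)/\sqrt{\log x}$ has a finite limit $c$, and its limit is then $\sigma Z-c\sqrt\gamma$. In particular, (3) holds if and only if*
$$B(x)=o\big(\sqrt{\log x}\big).\tag{13}$$

*Proof.* Put $\xi_i=b(R_i)-pU_i/(hv)$ and $M_n=\sum_{i\le n}\xi_i$. By Lemma 2.1, the $\xi_i$ are martingale differences with bounded conditional fourth moments. Their conditional variances tend a.s. to $p/(h^2v)=\sigma^2$. Thus Lemma A.1 a) and c) apply to $M_n$.

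Lemma 2.1 a) and the Borel–Cantelli lemma give $S_n+K_{n+1}=O(\log n)$ a.s. By (11) and Lemma 2.2 b) with $f=b$,
$$p(\Sigma_n-\mu N_n)=\gamma hv\,B(x_n)-hv\,M_n+\text{(negligible)}.$$
Next, $pN_n-\sum_{i\le n}L(\delta R_i)/L(R_i)$ is moderate by Lemmas 2.1 and A.1. So $pN_n-D_n$ is moderate by Lemma 2.2 b), and in particular $pN_n\sim n$ a.s. From (10),
$$\begin{aligned}pN_n\left(\frac{\Sigma_n}{N_n}-\mu_n\right)&=p(\Sigma_n-\mu N_n)-\gamma hv\,B(x_n)-(\mu_n-\mu)(pN_n-D_n)\\&=-hv\,M_n+\text{(negligible)}.\end{aligned}$$
Since $M_n$ is moderate, $\Sigma_n/N_n\to\mu$ a.s., which proves a). The mean value theorem for $g$ now gives
$$n(\hat\gamma_n-\gamma_n)=M_n+\text{(negligible)}.\tag{14}$$
Parts b) and c) follow from (14) and Lemma A.1 c).

By b), $\sqrt n(\hat\gamma_n-\gamma)$ converges in distribution exactly when the numbers $\sqrt n(\gamma_n-\gamma)$ have a finite limit. By (12) and Lemma 2.2 a), these numbers equal
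$$-(1+o(1))\sqrt\gamma\,B(x_n)/\sqrt{\log x_n}.$$
For $x_n\le x\le x_{n+1}$, we have $|B(x)-B(x_n)|\le2\sup|b|/\gamma$ and $\log x\sim\log x_n$. This proves d). ∎

**Remark 2.4.** Let $z$ be the standard normal $(1-\alpha/2)$-quantile. The interval $\hat\gamma_n\pm z\,\sigma(\hat\gamma_n)/\sqrt n$ proposed in [1] has limiting coverage $1-\alpha$ if and only if (13) holds. Indeed, any nonzero shift of a centered normal law strictly lowers the mass of a symmetric interval.

**Remark 2.5.** In applications one has a fixed number $N$ of observations, containing a random number $n(N)$ of records above $A$. Since $\log\max_{i\le N}X_i/\log N\to1/\gamma$ in probability, Lemma 2.2 c) gives $n(N)/\log N\to1$ in probability. Under (13), the functional limit in Theorem 2.3 b) therefore yields
$$\sqrt{\log N}\,(\hat\gamma_{n(N)}-\gamma)\Rightarrow\sigma Z.$$
Omitting the near-records of the last record that have not yet been observed changes $\hat\gamma_n$ by $O(\log n/n)$ a.s., so it does not affect this limit.

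### 2.1 Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Condition on $\mathcal F_{i-1}$ and write $r=R_i$. The subsequent observations exceeding $\delta r$ are i.i.d. with the law of $X_1$ given $X_1>\delta r$. Their marks $W=\lceil\log_a(X/(\delta r))\rceil-1$ are therefore i.i.d., with
$$\mathbb P(W\ge k)=\overline F(a^k\delta r)/\overline F(\delta r),\qquad k\ge0.$$
The variables $W_i^1,\dots,W_i^{S_i+1}$ are these marks, stopped at the first one that is at least $m$.

Hence $S_i+1$ is geometric on $\{1,2,\dots\}$ with success probability $\overline F(r)/\overline F(\delta r)$. The event $K_{i+1}\ge k$ has conditional probability $\overline F(a^kr)/\overline F(r)$. Part a) follows from (7) and the bound $|U_i|\le(m+\mu)(S_i+1)+K_{i+1}$. Part b) follows from Wald's identity and (9).

As $r\to\infty$, $\mathbb P(W\ge k)\to\beta^k$. So the probability of each finite string of stopped marks converges to its value for i.i.d. geometric marks with mean $\mu$ and variance $v$. For those marks, Wald's identities show that the stopped centered sum has mean $0$ and variance $v/p$. The fourth moments are bounded uniformly in $r$, so the variances converge. Since $R_i\to\infty$ a.s., c) follows. ∎

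*Proof of Lemma 2.2.* For $t>1$,
$$1-\frac{\overline F(tx)}{\overline F(x)}\le\Lambda((x,tx])\le\frac{\overline F(x)}{\overline F(tx)}-1.$$
Summing over a geometric grid shows that all limit points of $\Lambda(x)/\log x$ lie between $(1-t^{-\gamma})/\log t$ and $(t^\gamma-1)/\log t$. Letting $t\downarrow1$ gives $\Lambda(x)\sim\gamma\log x$. The atoms of $\Lambda$ have mass at most $1$, which completes a).

For b), put
$$\zeta_i=f(R_i)-\int_{(R_{i-1},R_i]}f\,d\Lambda.$$
Given the earlier records, with $R_{i-1}=r$, the event $R_i\ge u$ has probability $\overline F(u-)/\overline F(r)$ for $u>r$. By Fubini's theorem, both terms of $\zeta_i$ have conditional mean $\int_{(r,\infty)}f\,dF/\overline F(r)$. So the $\zeta_i$ are martingale differences.

The conditional fourth moment of $\Lambda((r,R_i])$ is at most
$$4!\int_{r<u_1\le\dots\le u_4}\frac{\overline F(u_4-)}{\overline F(r)}\,\Lambda(du_4)\cdots\Lambda(du_1)=4!,$$
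where we used $\int_{[u,\infty)}\overline F(w-)\Lambda(dw)=\overline F(u-)$ repeatedly. The conditional fourth moment of $\zeta_i$ is thus at most $C\sup_{u>R_{i-1}}|f(u)|^4$. By Lemma A.1, the sequence
$$\sum_{i\le n}f(R_i)-\int_{(A,R_n]}f\,d\Lambda$$
is moderate, and it is negligible if $f\to0$.

Taking $f=1$ shows that $\Lambda(R_n)-n$ is moderate, which together with a) gives c). Finally,
$$\left|\int_{(A,R_n]}f\,d\Lambda-\int_{(A,x_n]}f\,d\Lambda\right|\le\big(|\Lambda(R_n)-n|+1\big)\sup_{u>\min(R_n,x_n)}|f(u)|,$$
and b) follows. ∎

## 3 Explicit conditions on the slowly varying function

We now compare $B$ with $\log L$. For integers $j\ge-m$, put
$$\Delta_j(y)=\ell(y+jh)-\ell(y),\qquad c_{-m}=-\frac\mu{hv},\qquad c_j=\frac{\beta^{j+m}}{hv}\quad(j>-m).$$
Then
$$\sum_jc_j=0,\qquad\sum_jjh\,c_j=1,\qquad b(e^y)=\sum_jc_j\big(e^{\Delta_j(y)}-1\big).$$
Choose $y_*\ge\max(mh,\log A)$ with $\omega(y_*)\le\gamma h/2$. By (6), $e^{|\Delta_j(y)|}\le\beta^{-|j|/2}$ for $y\ge y_*$. This justifies the interchanges of sums and integrals below. Put
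$$q_j(T)=\int_{y_*}^T\big(e^{\Delta_j(y)}-1-\Delta_j(y)\big)\,dy\ge0.$$

**Lemma 3.1.** *Assume (1). There is a locally finite signed measure $\rho$ with $|\rho|\le|d\ell|$, equal to $-d\ell$ if $F$ is continuous, such that as $T\to\infty$,*
$$B(e^T)=\ell(T)+\sum_{j\ge-m}c_jq_j(T)+\frac1\gamma\int_{(y_*,T]}b(e^y)\,\rho(dy)+O(1).\tag{15}$$

*Proof.* Consider the nondecreasing function $H(y)=-\log\overline F(e^y)=\gamma y-\ell(y)$. The image of $\Lambda$ under the logarithm has the same continuous part as $dH$. Where $H$ jumps by $s$, this image has an atom of mass $1-e^{-s}\le s$. It is therefore of the form $\gamma\,dy+\rho(dy)$, with $\rho$ as stated.

Substitute this into (8). The range up to $y_*$ contributes a constant, and it remains to identify the linear terms. By (6),
$$\int_{y_*}^T\Delta_j(y)\,dy=\int_0^{jh}\big(\ell(T+s)-\ell(y_*+s)\big)\,ds=jh\big(\ell(T)-\ell(y_*)\big)+O(j^2),$$
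uniformly in $j$ and $T$. Multiplying by $c_j$ and summing gives $\ell(T)+O(1)$. ∎

For $k\ge0$, let $w_k$ be the total variation of $\log L$ on $[a^k,a^{k+1}]$, and put $Q(x)=\sum_{0\le k\le\log_ax}w_k^2$.

**Theorem 3.2.** *For every Pareto-type distribution,*
$$B(x)=\log L(x)+O\big(1+Q(x)\big).\tag{16}$$
*Moreover:*

a) *If $L$ is eventually monotone, then (3) holds if and only if $\log L(x)=o(\sqrt{\log x})$.*

b) *The same equivalence holds if $Q(x)=o(\sqrt{\log x})$. This is the case when $L$ is eventually differentiable and $xL'(x)/L(x)=o((\log x)^{-1/4})$.*

c) *If $L(ax)/L(x)=1+o((\log x)^{-1/2})$, then (3) holds.*

*Proof.* Since $\gamma y-\ell(y)$ is nondecreasing, $w_k\le2\gamma h+|\Delta_1(kh)|\le C$. Set $w_k=0$ for $k<0$, and let $u_{k,j}=\sum_{|i|\le|j|}w_{k+i}$.

On the part of $(kh,(k+1)h]$ above $y_*$ we have $|\Delta_j|\le u_{k,j}$, and this part has $|\rho|$-measure at most $w_k\le u_{k,j}$. By the Cauchy–Schwarz inequality,
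$$\sum_{0\le k\le T/h}u_{k,j}^2\le(2|j|+1)^2\big(Q(e^T)+C|j|\big).$$
We also have $|e^z-1|\le|z|e^{|z|}$ and $|e^z-1-z|\le z^2e^{|z|}$. The sum and the integral in (15) are therefore bounded in absolute value by
$$C\sum_j|c_j|\,\beta^{-|j|/2}(2|j|+1)^2\big(Q(e^T)+|j|\big)\le C\big(1+Q(e^T)\big).$$
This proves (16).

If $L$ is eventually monotone, then $w_k=|\Delta_1(kh)|$ for large $k$. Hence $w_k\to0$ and $\sum_{k\le T/h}w_k=|\ell(T)|+O(1)$. So $Q(x)=o(|\log L(x)|)+O(1)$, and
$$B(x)=(1+o(1))\log L(x)+O(1).\tag{17}$$
Theorem 2.3 d) gives a). Part b) follows in the same way from (16), and the derivative condition gives $w_k=o(k^{-1/4})$.

For c), use $|\Delta_j(y)|\le|j|\sup_{u\ge y-mh}|\Delta_1(u)|$ to obtain $b(x)=o((\log x)^{-1/2})$. Since $\Lambda((x,ax])$ is bounded for $x\ge A$, (13) follows. ∎

**Remark 3.3.** Condition (2) implies both (4) and the hypothesis of c). The following examples lie outside the scope of [1].

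- Log-gamma laws, which include products of i.i.d. standard Pareto variables, satisfy (3) by a).
- The zeta law $\mathbb P(X_1=k)\propto k^{-\gamma-1}$ satisfies (3) by c), since $L(x)=c+O(1/x)$ with $c>0$.
- Let $L(x)=\exp(c(\log x)^\kappa)$ for large $x$, with $c\ne0$ and $0<\kappa<1$. For $\kappa<1/2$, (3) holds. For $\kappa=1/2$, the limit is $\sigma Z-c\sqrt\gamma$. For $\kappa>1/2$, (12), (17) and Theorem 2.3 c) give $n^{1-\kappa}(\hat\gamma_n-\gamma)\to-c\gamma^{1-\kappa}$ a.s.

## 4 Optimality of the conditions among all estimators

We now ask whether another estimator $\tilde\gamma_n=\tilde\gamma_n(\mathbf T_n)$ could satisfy
$$\sqrt n(\tilde\gamma_n-\gamma)\Rightarrow\sigma(\gamma)Z\tag{18}$$
with weaker rates than those in (4). The argument has two steps. An estimator satisfying (18) for Pareto laws must be close to $\hat\gamma_n$ along a subsequence. It then inherits the bias of $\hat\gamma_n$ under perturbations that the sample cannot detect.

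The first step uses the almost-everywhere argument of Bahadur [2]; see also [17, Section 8.6]. The second adapts the random-sign perturbations of Bickel and Ritov [4, 15] to geometric records. The three lemmas below are proved in Section 4.1.

By rescaling, we may take $A=1$. The law $\operatorname{Pareto}(\gamma;\delta)$ has survival function $(x/\delta)^{-\gamma}$ for $x>\delta$.

**Lemma 4.1.** *Suppose that (18) holds under $\operatorname{Pareto}(\gamma;\delta)$ for every $\gamma>0$. Then, for Lebesgue-almost every $\gamma$, $\sqrt n(\tilde\gamma_n-\hat\gamma_n)\to0$ in probability under $\operatorname{Pareto}(\gamma;\delta)$ along a subsequence.*

Fix $\gamma$ and an integer $G>m$ with $\beta^G<1/2$, and put $y_j=jGh$. Let $\psi\not\equiv0$ be a $C^\infty$ function with compact support in $(0,h)$ and $|\psi|\le1$. Write $\psi_j(y)=\psi(y-y_j)$. For a sequence $\theta=\{\theta_j\}_{j\ge1}$ with $|\theta_j|\le\gamma/2$ and $\theta_j\to0$, define
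$$\overline F_\theta(x)=\Big(\frac x\delta\Big)^{-\gamma}\exp\Big(\sum_{j\ge1}\theta_j\int_{-\infty}^{\log x}\psi_j(y)\,dy\Big),\qquad x>\delta.\tag{19}$$
This is a Pareto-type law of index $\gamma$, under which $\log X_1$ has hazard rate $\gamma-\sum_j\theta_j\psi_j\ge\gamma/2$. We write $\mathbb P_\theta$ for the law of the observations, so that $\mathbb P_0$ is the Pareto case.

**Lemma 4.2.** *There are $t_*\in(0,\gamma/2]$ and positive random functions $\phi_1,\phi_2,\dots$ on $[-t_*,t_*]$, i.i.d. under $\mathbb P_0$, with the following properties.*

a) *If $\sup_j|\theta_j|\le t_*$, then every event of the form $E=\{\mathbf T_n\in\mathcal T,\ \log R_n\le y_J\}$ satisfies*
$$\mathbb P_\theta(E)=\mathbb E_0\Big(\mathbf 1_E\prod_{j\le J}\phi_j(\theta_j)\Big).$$

b) *$\mathbb E_0\phi_1(t)=1$, $\operatorname{Var}_0\phi_1(t)\le Ct^2$ and $\operatorname{Var}_0\big(\tfrac12(\phi_1(t)+\phi_1(-t))\big)\le Ct^4$.*

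**Lemma 4.3.** *Suppose that $\int\psi=0$ and $\sum_j\theta_j^2=\infty$. Then there is $c>0$ such that the function $B$ associated with $F_\theta$ satisfies, for all large $T$,*
$$B(e^T)\le-c\sum_{j:\,y_j\le T}\theta_j^2.$$

**Theorem 4.4.** *Fix $\delta$, $m$ and $A$. Let $\tilde\gamma_n(\mathbf T_n)$ be any sequence of estimators satisfying (18) under $\operatorname{Pareto}(\gamma;\delta A)$ for every $\gamma>0$. Then, for almost every $\gamma$, (18) fails for some Pareto-type distribution of index $\gamma$ of each of the following two kinds:*

a) *$L$ is nondecreasing and $xL'(x)/L(x)=O((\log x)^{-1/2})$, so that $\log L(x)=O((\log x)^{1/2})$;*

b) *$L$ has a finite positive limit and $xL'(x)/L(x)=O((\log x)^{-1/4})$.*

*In both cases $L$ can be taken $C^\infty$ on $(\delta A,\infty)$. For $\tilde\gamma_n=\hat\gamma_n$, the conclusion holds for every $\gamma$.*

*Proof.* Fix $\gamma$ for which the conclusion of Lemma 4.1 holds. Every $\gamma$ qualifies if $\tilde\gamma_n=\hat\gamma_n$. Choose integers $n_k$ with $n_1^{-1/4}\le t_*$ and $n_k\ge kn_{k-1}$ such that
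$$\mathbb P_0(E_k)\le e^{-k^2},\qquad\text{where }E_k=\big\{\sqrt{n_k}\,|\tilde\gamma_{n_k}-\hat\gamma_{n_k}|>1/k\big\}.$$
Put $J_0=0$ and $J_k=\lceil2n_k/(\gamma Gh)\rceil$. For $J_{k-1}<j\le J_k$, define $\theta_j$ as follows.

- For a), take $\psi\ge0$ and $\theta_j=n_k^{-1/2}$.
- For b), take $\int\psi=0$ and $\theta_j=\varepsilon_jn_k^{-1/4}$, with signs $\varepsilon_j=\pm1$ to be chosen.

Since $J_k\le Cn_k$, we have $\theta_j=O(j^{-1/2})$ and $\theta_j=O(j^{-1/4})$, respectively. Thus $F_\theta$ is of the required kind.

We first bound the bias. By Lemma 2.2 a), $\log x_{n_k}\sim n_k/\gamma$. So the number of $j\in(J_{k-1},J_k]$ with $y_j+h\le\log x_{n_k}$ is asymptotic to $n_k/(\gamma Gh)$. Apply (17) in case a) and Lemma 4.3 in case b). For every choice of signs, we obtain $|B(x_{n_k})|\ge c\sqrt{n_k}$ for some $c>0$ and all large $k$. By (12),
$$\liminf_{k\to\infty}\sqrt{n_k}\,|\gamma_{n_k}-\gamma|>0.\tag{20}$$

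We next choose the signs. Let $\Pi_k$ be the average of $\prod_{j\le J_k}\phi_j(\theta_j)$ over independent uniform signs; in case a) there is nothing to average. Under $\mathbb P_0$, $\Pi_k$ is a product of independent factors of mean $1$. In both cases, Lemma 4.2 b) gives
$$\mathbb E_0\Pi_k^2\le\prod_{i\le k}(1+C/n_i)^{J_i}\le e^{Ck}.$$
Let $E_k'=E_k\cap\{\log R_{n_k}\le y_{J_k}\}$. By Lemma 4.2 a) and the Cauchy–Schwarz inequality, the average of $\mathbb P_\theta(E_k')$ over the signs is
$$\mathbb E_0(\mathbf 1_{E_k'}\Pi_k)\le e^{(Ck-k^2)/2}.$$
These bounds are summable. Hence there is a fixed choice of signs for which $\sum_k\mathbb P_\theta(E_k')<\infty$.

Since $y_{J_k}\ge2n_k/\gamma$, Lemma 2.2 c) gives $\mathbb P_\theta(\log R_{n_k}>y_{J_k})\to0$. Therefore $\mathbb P_\theta(E_k)\to0$. By Theorem 2.3 b), $\sqrt{n_k}(\tilde\gamma_{n_k}-\gamma_{n_k})\Rightarrow\sigma Z$ under $\mathbb P_\theta$. In view of (20), (18) fails. ∎

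**Remark 4.5.** If $L$ is only assumed to converge, the failure can be much worse. In case b), take $\theta_j=\varepsilon_jkn_k^{-1/4}$, with $n_k$ so large that $kn_k^{-1/4}\le t_*/k$ and $\mathbb P_0(E_k)\le e^{-k^6}$. Then $\mathbb E_0\Pi_k^2\le e^{Ck^5}$ and $|B(x_{n_k})|\ge ck^2\sqrt{n_k}$. The same proof gives a smooth $L$ with a finite positive limit for which $\sqrt{n_k}\,|\tilde\gamma_{n_k}-\gamma|\to\infty$ in probability.

**Remark 4.6.** Theorem 4.4 concerns the sample $\mathbf T_n$ and the variance $\sigma^2$. It does not rule out less precise estimators. For continuous $F$, $\Lambda(R_n)$ is a sum of $n$ independent standard exponential variables. Hence $n/\log R_n$ is asymptotically normal under the first condition in (4) alone, but with the larger variance $\gamma^2$.

### 4.1 Proofs of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* Let $r_n(\gamma)$ be the Kolmogorov distance between the laws of the two sides of (18) under $\operatorname{Pareto}(\gamma;\delta)$. The functions $r_n$ are measurable, bounded by $1$, and tend to $0$ pointwise. For every $T$,
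$$\int_0^Tr_n(\gamma+n^{-1/2})\,d\gamma\le\int_0^{T+1}r_n(\gamma)\,d\gamma\to0.$$
So, along a subsequence, $r_n(\gamma+n^{-1/2})\to0$ for almost every $\gamma$. Fix such a $\gamma$ and work along this subsequence. Put
$$u=1/\sigma,\qquad Z_n=u\sqrt n(\hat\gamma_n-\gamma),\qquad Z_n'=u\sqrt n(\tilde\gamma_n-\gamma).$$
Under the parameter $\gamma$, both $Z_n$ and $Z_n'$ are asymptotically standard normal. Under $\gamma+n^{-1/2}$, $Z_n'$ converges to $N(u,1)$, by continuity of $\sigma(\cdot)$.

The Pareto likelihood of $\mathbf T_n$ is $\beta^{\Sigma_n}(1-\beta)^{N_n}$ [1, proof of Theorem 2.3]. As a function of $\gamma$, its logarithm is maximal at $\hat\gamma_n$ and has second derivative $-N_nh^2v$. Since $N_nh^2v/n\to u^2$ a.s., Taylor expansion about $\hat\gamma_n$ shows that the log-likelihood ratio of $\gamma+n^{-1/2}$ to $\gamma$ is
$$uZ_n-u^2/2+o_{\mathbb P}(1).$$

Let $(Z,Z')$ be any subsequential limit in law of $(Z_n,Z_n')$ under $\gamma$. The limiting likelihood ratio $e^{uZ-u^2/2}$ has mean $1$. By Le Cam's third lemma [17, Theorem 6.6], the limit law under $\gamma+n^{-1/2}$ is obtained by weighting with this ratio. Thus, for bounded continuous $f$,
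$$\mathbb E\big(f(Z')e^{uZ-u^2/2}\big)=\mathbb Ef(Z'+u)=\mathbb E\big(f(Z')e^{uZ'-u^2/2}\big).$$
Hence $\mathbb E(e^{uZ}\mid Z')=e^{uZ'}$, and
$$\mathbb E\big(e^{uZ}-e^{uZ'}\big)^2=\mathbb Ee^{2uZ}-\mathbb Ee^{2uZ'}=0.$$
So $Z=Z'$ a.s. for every subsequential limit, which means that $Z_n-Z_n'\to0$ in probability. ∎

*Proof of Lemma 4.2.* Let $Y_1=\log R_1$, and let $Y_2,Y_3,\dots$ be the logarithms of the later geometric records. This sequence determines $\mathbf T_n$ and $R_n$. Put $\tau_1=0$ and $\tau_k=\max_{i<k}Y_i-mh$ for $k\ge2$.

Given its predecessors, $Y_k$ has density $\lambda(y)\exp(-\int_{\tau_k}^y\lambda)$ on $(\tau_k,\infty)$, where $\lambda=\gamma-\sum_j\theta_j\psi_j$. Define
$$\phi_j(t)=\prod_{k\ge1}\Big(1-\frac t\gamma\,\psi_j(Y_k)\Big)\exp\Big(t\int_{\tau_k}^{Y_k}\psi_j\Big).\tag{21}$$
The $k$-th factor equals $1$ if $Y_k\le y_j$. It also equals $1$ if some earlier $Y_i$ exceeds $y_{j+1}$, because then $\tau_k>y_j+h$, as $G>m$.

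Suppose first that $\theta_j=0$ for $j>J$. The transition laws under $\mathbb P_\theta$ and $\mathbb P_0$ agree once $y_{J+1}$ has been exceeded, which happens a.s. under both. The $\psi_j$ have disjoint supports, so the likelihood ratio of the whole sequence $\{Y_k\}$ is $\prod_{j\le J}\phi_j(\theta_j)$. In particular, $\mathbb E_0\phi_j(t)=1$.

For general $\theta$, the event $E$ is determined by the censored observations $\min(\log X_i,y_{J+1})$, $i\ge1$. Their law does not depend on $\theta_j$ for $j>J$. This proves a).

We now prove independence. Let $\Xi_j$ list, in order of appearance, the excesses $\log X_i-y_j$ of those log-observations that fall in $(y_j,y_{j+1}]$ before the first one above $y_{j+1}$. A factor in (21) different from $1$ must come from an entry of this list or from that first exceedance. The list determines which of its entries are geometric records, and it determines the corresponding values of $\max(\tau_k-y_j,0)$. The factor of the first exceedance does not depend on its size. Hence $\phi_j$ is a function of $\Xi_j$, and this function is the same for all $j$.

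Under $\mathbb P_0$, the successive excesses over $y_{j+1}$ are i.i.d. exponential with rate $\gamma$, and they determine $\Xi_{j+1}$. They are independent of the log-observations censored at $y_{j+1}$, which determine $\Xi_1,\dots,\Xi_j$. Thus the $\Xi_j$ are i.i.d., and so are the $\phi_j$.

Finally, let $\nu$ be the length of $\Xi_1$ plus one. It is geometric with success probability $\beta^G$. For $|t|\le\gamma/2$, the first two derivatives of $\log\phi_1(t)$ are bounded by $C\nu$, and $\phi_1(0)=1$. Taylor's formula gives
$$|\phi_1(t)-1|\le C|t|\,\nu e^{C|t|\nu},\qquad|\phi_1(t)+\phi_1(-t)-2|\le Ct^2\nu^2e^{C|t|\nu}.$$
For small $t_*$ we have $\mathbb E_0(\nu^4e^{2Ct_*\nu})<\infty$, and b) follows. ∎

*Proof of Lemma 4.3.* Let $\Psi(y)=\int_0^y\psi$, which vanishes outside $(0,h)$. Put $t_i=\theta_{i/G}$ if $i$ is a positive multiple of $G$, and $t_i=0$ otherwise. On $[ih,(i+1)h]$, $i\ge0$, we have
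$$\ell(y)=\gamma\log\delta+t_i\Psi(y-ih),\qquad\Delta_j(y)=(t_{i+j}-t_i)\Psi(y-ih).$$
On this interval $b(e^y)$ is a continuous function of $\Psi(y-ih)$, and $\rho(dy)=-t_i\Psi'(y-ih)\,dy$. Since $\Psi(0)=\Psi(h)$, the integral of $b(e^y)$ against $\rho$ over the interval is zero. As $\ell$ is bounded on $[0,\infty)$, (15) reduces to
$$B(e^T)=\sum_{j\ge-m}c_jq_j(T)+O(1).$$

Let $I=\int\Psi^2>0$ and $P(T)=I\sum_{i\le T/h}t_i^2$, so that $P(T)\to\infty$. Since $t_i\to0$,
$$q_j(T)=\big(\tfrac12+o(1)\big)\,I\sum_{0\le i\le T/h}(t_{i+j}-t_i)^2+O(1).$$
If $G\nmid j$, then $t_it_{i+j}=0$ for all $i$, and so $q_j(T)/P(T)\to1$. For every $j$ we have $\limsup q_j(T)/P(T)\le2$, and $q_0=0$. The bound $q_j(T)\le C(P(T)+1+|j|)$ allows us to pass to the limit in the sum.

Since $G>m$, no negative multiple of $G$ occurs among the indices. Using $\sum_jc_j=0$, we conclude that
$$\limsup_{T\to\infty}\frac{B(e^T)}{P(T)}\le\sum_{G\nmid j}c_j+2\sum_{r\ge1}c_{rG}=-c_0+\sum_{r\ge1}c_{rG}=-c_0\,\frac{1-2\beta^G}{1-\beta^G}<0.\qquad∎$$

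## 5 Conclusions and future work

The estimator of [1] is strongly consistent, and has Gaussian fluctuations with the Pareto variance, over the whole Pareto-type class. Whether it can be centered at $\gamma$ is decided exactly by (13). By (15), its bias has a linear part, due to the growth of $\log L$, and a second-order part, due to the oscillation of $L$. These parts produce the exponents $1/2$ and $1/4$ in (4). No estimator based on the same sample improves either exponent while keeping the limit law.

Two questions remain open:

- The parameters $\delta$ and $m$ are fixed here. The form of (13) when they depend on $n$, or when $\delta$ is chosen adaptively as suggested in [1], is not known to us.
- In view of Theorem 4.4 and Remark 4.6, it would be of interest to find the smallest asymptotic variance attainable from geometric records under the first condition in (4) alone.

## Appendix A

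**Lemma A.1.** *Let $\{\xi_i\}$ be martingale differences for a filtration $\{\mathcal H_i\}$, with $\mathbb E(\xi_i^4\mid\mathcal H_{i-1})\le C$. Put $M_n=\sum_{i\le n}\xi_i$ and $v_i=\mathbb E(\xi_i^2\mid\mathcal H_{i-1})$. Then:*

a) *$M_n$ is moderate.*

b) *If $v_i\to0$ a.s., then $M_n$ is negligible.*

c) *If $v_i\to s^2$ a.s. for a constant $s>0$, then $M_{\lfloor nt\rfloor}/\sqrt n$ converges in $D[0,\infty)$ to $s$ times a standard Brownian motion, and $\limsup\pm M_n/\sqrt{2n\log\log n}=s$ a.s.*

*Proof.* Doob's inequality gives $\mathbb E\max_{k\le n}M_k^2\le4\sum_{i\le n}\mathbb Ev_i$. This is $O(n)$ in general, and it is $o(n)$ in case b) by bounded convergence.

In case c), $n^{-1}\sum_{i\le nt}v_i\to s^2t$ a.s., and the fourth moment bound implies Lindeberg's condition. These are the hypotheses of the martingale functional central limit theorem [5, Theorem 18.2].

For the almost sure statements we use Stout's theorem [16]. It concerns a martingale $M_n$ with predictable quadratic variation $s_n^2\to\infty$, whose $n$-th increment is bounded in absolute value by $\kappa_ns_n/\sqrt{\log\log s_n^2}$, where $\kappa_n$ is predictable and tends to $0$ a.s. The conclusion is that
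$$\limsup_{n\to\infty}\frac{M_n}{\sqrt{2s_n^2\log\log s_n^2}}=1\quad\text{a.s.}$$

Suppose first that $\liminf v_i>0$ a.s. Replace $\xi_i$ by $\xi_i\mathbf 1(|\xi_i|\le i^{1/3})$ minus its conditional mean. By the fourth moment bound, $\sum_i\mathbb P(|\xi_i|>i^{1/3})<\infty$, the subtracted mean is $O(1/i)$, and the conditional variance changes by $O(i^{-2/3})$. Hence the partial sums change by $O(\log n)$ a.s. Stout's theorem applies to the new martingale, so its conclusion holds for $\pm M_n$. This proves c).

In general, apply this to $\xi_i+\eta\varepsilon_i$, where $\eta>0$ and the $\varepsilon_i$ are uniform signs, independent of each other and of everything else. Subtracting $\eta\sum_{i\le n}\varepsilon_i$ gives
$$\limsup_{n\to\infty}\frac{|M_n|}{\sqrt{2n\log\log n}}\le\Big(\limsup_{i\to\infty}v_i+\eta^2\Big)^{1/2}+\eta\quad\text{a.s.}$$
Letting $\eta\downarrow0$ completes a) and b). ∎
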